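# Scales of $b$-bit Optimizer States Are $\ell_{2^b}$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit optimizers divide the second moment by block, row or column maxima before rounding it. These maxima are recomputed at every step from values that were already rounded, so they need not stay close to the true ones. In this work, we determine what they compute for the zero-free linear quantizer of Li, Chen and Zhu under stochastic rounding. With $b$ bits, the expected scale of a block is at most $e$ times the $\ell_{2^b}$ norm of its true second moment. This is tight up to an absolute constant on every sparse stream with small increments. The worst-case inflation on $n$ entries is therefore of order $n^{1/2^b}$, and no choice of levels or of rounding between adjacent levels does better. Under rank-1 normalization, the worst-case scale of a row is its core value in a graph weighted by $2^b$-th powers, up to logarithmic factors. We also obtain a regret bound, valid at every fixed bitwidth, that interpolates between SM3 and AdaGrad.

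## 1 Introduction

Adaptive optimizers [1, 2] keep one second-moment statistic per parameter, and quantizing these statistics is a common way to save memory [3, 4]. Li, Chen and Zhu [4] reach 4 bits with two devices. *Rank-1 normalization* divides each entry by the smaller of its row maximum and its column maximum. The *linear mapping* then rounds the quotient to one of $1/L,2/L,\dots,1$, where $L=2^b$. Zero is left out to prevent very large updates.

This design depends heavily on the scales, because no entry can be stored below $1/L$ of its normalizer. But the optimizer never sees a true maximum. An entry that happens to be rounded to the top level pushes the scale up with its next gradient, and the floor of the other entries can rise with it. We ask: *what do the scales actually compute?*

The two ends of the family are familiar. At $b=\infty$ the scales are true maxima. At $b=0$ the only level is 1, and the recursion is that of SM3-II [5], whose scale for a single block is the $\ell_1$ norm when gradients are sparse. We show that $b$ bits give the $\ell_{2^b}$ norm, so each added bit takes a square root of the worst-case inflation. We find the sharp constant in the upper bound. We also show that the exponent is optimal over all mappings and all rules for rounding between adjacent levels.

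Rank-1 normalization has a further effect: an entry only pushes the smaller of its two scales. We show that this replaces the norm of a row by a weighted core number, which can be polynomially smaller.

Finally, we prove an AdaGrad-type regret bound for this quantizer. It needs no stabilizer, and the bitwidth does not grow with the number of steps.

Our positive results use stochastic rounding, which is defined in [4] but not used in the final optimizer there. We show that the scale bound fails for nearest rounding.

## 2 Preliminaries

### 2.1 A Framework for Quantized Second Moments

**Normalization.** Fix a family of sets covering the entries $\{1,\dots,d\}$. Block-wise normalization uses disjoint blocks. Rank-1 normalization uses the rows and columns of a matrix, which we call *lines*. Starting from $x_0=0$, a *stream* $a_1,\dots,a_T\in\mathbb R_+^d$ produces

$$
y_t=x_{t-1}+a_t,\qquad s_t(S)=\max_{j\in S}y_{t,j},\qquad M_{t,j}=\min_{S\ni j}s_t(S),\qquad x_{t,j}=M_{t,j}\,R\!\left(\frac{y_{t,j}}{M_{t,j}}\right). \tag{1}
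$$

We call $s_t(S)$ the *scale* of $S$. We set $s_0=M_0=0$, and $x_{t,j}=0$ when $M_{t,j}=0$. The unquantized state is $v=\sum_t a_t$.

**Mapping.** Unless stated otherwise, $R$ is `Linear+SR`. It sends $u\le 1/L$ to $1/L$, and rounds any larger $u$ without bias to one of its two neighbors in $\{1/L,\dots,1\}$. Each rounding uses fresh independent randomness.

**Optimizers.** AdaGrad is the case $a_t=g_t^2$. Adam uses $y_t=\beta x_{t-1}+(1-\beta)g_t^2$. Since the quantizer is homogeneous, multiplying step $t$ by $\beta^{T-t}$ turns this into Eq. 1 with $a_t=(1-\beta)\beta^{T-t}g_t^2$. Our scale bounds thus cover every $\beta$, with $v$ the true second moment at time $T$.

### 2.2 Streams

In general $a_t$ may be random and may depend on earlier roundings. A deterministic vector $V$ is a *budget* if $v\le V$ almost surely. A stream that obeys a budget only on some event can be stopped before its first violation, so our upper bounds on scales still hold on that event.

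A stream is *fixed* if it is deterministic, and then $V=v$ is a budget. It is *sparse* if each $a_t$ has at most one nonzero entry. We write $V_S$ for the restriction of $V$ to $S$, and

$$C_L=L^L/L!\le e^{L-1}.$$

All theorems are proved in App. A.

## 3 Tracking a Block Maximum

### 3.1 Failure of Nearest Rounding

**Proposition 1.** *Store Adam's second moment for an $n\times n$ matrix with `Rank-1/Linear` and nearest rounding, and let $1-\beta<1/(2L)$. On some fixed gradient sequence, the ratio of every scale to the corresponding true maximum tends to $(1-\beta^n)/(1-\beta)$.*

*Proof.* Choose $g_1$ so that $y_1$ is the all-ones matrix. Afterwards let $g_t^2$ cycle through the $n$ cyclic permutation matrices. If the stored state is all ones, the next $y_t$ has one entry 1 in each line and all other entries $\beta$. These round to 1, so the state never changes. The true maximum of each line tends to $(1-\beta)/(1-\beta^n)$. ∎

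For $\beta=0.999$ and $n=1024$ the ratio is about 641, at every bitwidth up to 8.

### 3.2 The $\ell_{2^b}$ Law

The following heuristic predicts the behavior of stochastic rounding. An entry needs $L-1$ promotions to reach the top level. After it has received mass $v_j\ll s$, this has probability of order $(v_j/s)^{L-1}$, and its further increments are then added to $s$. So $s^{L-1}ds$ should be proportional to $\sum_jv_j^{L-1}dv_j$. The next two theorems confirm this.

**Theorem 1.** *For every cover, every set $S$ in it, and every stream with budget $V$,*

$$\mathbb E\,s_T(S)^L\le C_L\sum_{j\in S}V_j^L .$$

*In particular, $\mathbb E\,s_T(S)\le e\|V_S\|_L$.*

The bound does not depend on $T$, on $\beta$, or on the sizes of the increments. At 4 bits and $|S|=1024$, the expected scale on any fixed stream is at most $3.7$ times the true maximum. This includes the stream of Proposition 1.

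**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Consider a single block of $n$ entries and any fixed sparse stream whose increments are at most $c\|v\|_L/(Ln^2)$. Then*

$$\Pr\big(s_T\ge c\|v\|_L\big)\ge 1/2 .$$

So the $\ell_L$ norm appears whatever the order of the increments.

### 3.3 Other Mappings and Rounding Rules

An *$L$-level rule* has arbitrary levels $0\le\tau_1<\dots<\tau_L=1$. It fixes each level and sends $u<\tau_1$ to $\tau_1$. Any other $u$ goes to one of its two neighboring levels, with probabilities that are arbitrary functions of $u$. This covers the dynamic exponent mappings of [3, 4], nearest rounding, and stochastic rounding in linear or logarithmic coordinates.

**Theorem 3.** *Consider an $L$-level rule, $L\ge2$, on a single block of $n\ge2$ entries.*

*(i) If $\Pr(\|v\|_\infty/A_-\le s_T\le A_+\|v\|_\infty)\ge2/3$ for every fixed stream, then $A_-A_+\ge n^{1/L}/12$.*

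*(ii) If the rule rounds without bias between levels, and $\gamma_k=\tau_{k+1}-\tau_k$, then*

$$\liminf_{n\to\infty}\ \sup\ \frac{\mathbb E\,s_T^L}{n}\ \ge\ \frac1{(L-1)!\,\gamma_1\cdots\gamma_{L-1}},$$

*where the supremum is over fixed streams with $v=(1,\dots,1)$.*

By Theorem 1 and Lemma 1(c) in App. A, `Linear+SR` meets the hypothesis of (i) with $A_-=12$ and $A_+=(6C_Ln)^{1/L}$. It is therefore optimal up to an absolute constant. In particular, $\log_2\log n\pm O(1)$ bits are necessary and sufficient for such a rule to keep a maximum within a constant factor.

For the linear mapping, the right side of (ii) equals $C_L$, so the constant in Theorem 1 is sharp. By the AM–GM inequality, every other mapping with $\tau_1\ge1/L$ has a strictly larger constant.

## 4 Tracking Row and Column Maxima

Rank-1 normalization does not improve the worst case. If one row is very large in every entry, all column scales are large, and each other row behaves as a single block. For a given budget, however, it can do much better than Theorem 1 suggests.

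View the lines as vertices and the entries as edges of weight $V_j^L$. For a set $H$ of lines, let $\deg_H(S)$ be the sum of $V_j^L$ over the entries of $S$ whose other line is in $H$. The *core value* of $S$ is

$$\kappa(S)=\max_{H\ni S}\ \min_{S'\in H}\ \deg_H(S')^{1/L}.$$

It is the largest $\kappa$ such that $S$ belongs to a submatrix whose rows and columns all have $\ell_L$ norm at least $\kappa$.

**Theorem 4.** *Consider rank-1 normalization with $N$ lines. Fix $V$, a line $S$ and $\delta\in(0,1)$, and let $\Lambda=2+\ln(2N/\delta)$.*

*(i) For every stream with budget $V$, with probability at least $1-\delta$ we have $s_T(S)\le6\Lambda^2\kappa(S)$.*

*(ii) For some fixed stream with budget $V$, with probability at least $1-\delta$ we have $s_T(S)\ge\kappa(S)/(32\Lambda^{2/L})$.*

For example, let $V$ be an $n\times n$ matrix equal to 1 on $k$ rows and $k$ columns and to 0 elsewhere. Each of these lines has $\ell_L$ norm $n^{1/L}$ but core value $k^{1/L}$. Inflation that is polynomial in $n$ requires a submatrix that is heavy in both directions.

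## 5 Optimizing with Quantized Second Moments

Let $f_1,\dots,f_T$ be convex on $[0,D]^d$, and let $g_t\in\partial f_t(w_t)$. We run Eq. 1 with $a_t=g_t^2$ and set

$$w_{t+1}=\operatorname{clip}_{[0,D]}\big(w_t-D\,g_t/\sqrt{y_t}\big),\qquad 0/0=0 .$$

As in [4], the weights are updated before the state is rounded.

**Theorem 5.** *If the stream has budget $V$, then for every fixed $w^*\in[0,D]^d$,*

$$\mathbb E\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big)\le3D\sum_{j=1}^d\sqrt{V_j+\frac1L\min_{S\ni j}\min\Big\{e\|V_S\|_L,\ \mathbb E\sum_t\max_{i\in S}g_{t,i}^2\Big\}} .$$

The terms $V_j$ alone give AdaGrad's bound [1], and the last expression gives SM3's [5, Proposition 1].

Take an $n\times n$ matrix and a fixed sparse stream with all $v_j=1$. SM3's bound exceeds AdaGrad's by a factor of order $\sqrt n$. With $b$ bits per entry the factor is of order $(1+en^{1/L}/L)^{1/2}$. At 4 bits this expression is below $1.16$ for all $n\le2^{16}$.

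## 6 Related Work

**Low-bit optimizer states.** Xu et al. [6] and Topollai and Choromanska [7] study how small increments are lost to rounding. Proposition 1 is an instance of this known stalling effect, applied to entries at the top level. Zhan et al. [8] propagate rounding errors of given bias and variance through the moving average. Li et al. [9] analyze rounding near zero for a fixed decoded codebook. Tang et al. [10] prove convergence under floating-point error, with a mantissa length that grows with the number of steps. The theorem in [4] treats momentum SGD and assumes a bound on the quantization variance. To our knowledge, the feedback between rounding and the scales has not been quantified before, and no regret bound was known for the quantizer in Eq. 1 with $b\ge1$.

**Counters and sketches.** Randomized increments go back to Morris [11]; see [12, 13, 14] for optimal bounds and for arrays of counters. Those works concern the accuracy of the counts, whereas we study the value reached by a shared scale. The exponent $1/L$ is related to the generalized birthday problem [15], and factorial moments are a standard tool for counting such coincidences.

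**Covers and cores.** The cover formalism is from SM3 [5]. Fusy and Kucherov [16] relate the error of Count-Min with conservative updates, a close relative of the case $b=0$, to cores of random hypergraphs. The halving argument in Theorem 4(i) follows the analysis of greedy load balancing by Azar, Naor and Rom [17].

## 7 Conclusions and Limitations

Under stochastic rounding, a $b$-bit block maximum behaves on sparse streams as an $\ell_{2^b}$ norm. Rank-1 normalization reduces its worst case to a core value. These facts quantify how the quantizer of [4] passes from SM3 to AdaGrad as bits are added.

**Limitations.** The two bounds in Theorem 4 differ by logarithmic factors, and the constant obtained in Theorem 2 is very small. Dense gradients can cause much less inflation than sparse ones. Theorem 3 does not cover subtractive dithering or separately maintained scales. Theorem 5 concerns AdaGrad without a first moment. We report no experiments.

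## References

[1] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[2] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] T. Dettmers, M. Lewis, S. Shleifer, L. Zettlemoyer. 8-bit optimizers via block-wise quantization. ICLR, 2022.

[4] B. Li, J. Chen, J. Zhu. Memory efficient optimizers with 4-bit states. NeurIPS, 2023.

[5] R. Anil, V. Gupta, T. Koren, Y. Singer. Memory-efficient adaptive optimization. arXiv:1901.11150.

[6] C. Xu et al. Pushing the limits of low-bit optimizers: A focus on EMA dynamics. Preprint, 2025.

[7] K. Topollai, A. Choromanska. Understanding quantization of optimizer states in LLM pre-training. arXiv:2603.16731.

[8] H. Zhan et al. BReD: Block replay dithering for stable low-bit EMA optimizer states. arXiv:2611.33951.

[9] H. Li et al. Rounding in preconditioner space. arXiv:2610.12444.

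[10] X. Tang, J. Li, D. Zou. A convergence analysis of adaptive optimizers under floating-point quantization. Preprint, 2025.

[11] R. Morris. Counting large numbers of events in small registers. CACM, 1978.

[12] J. Nelson, H. Yu. Optimal bounds for approximate counting. arXiv:2010.02116.

[13] R. Ben Basat, G. Einziger, M. Mitzenmacher, S. Vargaftik. Faster and more accurate measurement through additive-error counters. arXiv:2004.10332.

[14] D. Wang. Multi-dimensional approximate counting. arXiv:2411.03071.

[15] M. Klamkin, D. Newman. Extensions of the birthday surprise. J. Combinatorial Theory, 1967.

[16] É. Fusy, G. Kucherov. Phase transition in count approximation by Count-Min sketch with conservative updates. arXiv:2203.15496.

[17] Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. J. Algorithms, 1995.

## Appendix A: Theoretical Analysis

Let $\mathcal G_t$ contain everything that precedes the rounding at step $t$, including $y_t$ and $M_t$. Write $\Delta_{t,j}=M_{t,j}/L$. We drop the index $j$ when a single entry is in view.

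**Lemma 1.**

*(a) $s_t(S)=\max_{j\in S}x_{t,j}$. Hence $s_{t-1}(S)\le s_t(S)\le s_{t-1}(S)+\max_{j\in S}a_{t,j}$, and $M_{t,j}$ is nondecreasing in $t$.*

*(b) $\mathbb E[x_t\mid\mathcal G_t]=\max(y_t,\Delta_t)\le y_t+\Delta_t-\Delta_{t-1}$.*

*(c) Start from any reachable state, and let a fixed stream give an entry of $S$ total mass $m$. The final scale of $S$ is below $z$ with probability at most $2z/m$.*

*Proof.* (a) For $j\in S$ we have $x_{t,j}\le M_{t,j}\le s_t(S)$. An entry attaining $s_t(S)$ has $M_{t,j}=y_{t,j}$, so it is stored exactly.

(b) Use the definition of $R$ and $y_t\ge x_{t-1}\ge\Delta_{t-1}$.

(c) We may assume that the initial scale and all increments of the entry are below $z$. Stop at the first step with $s_t(S)\ge z$, or at the end. At that step $y_t<2z$. By (b), $y_t$ minus the mass received so far is a submartingale with a nonnegative initial value. So the expected mass received up to stopping is at most $2z$. On the event in question this mass is $m$. ∎

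### A.1 Proof of Theorem 1

We charge each entry for exceeding its previous normalizer:

$$W_j=\sum_t\big(y_{t,j}^L-M_{t-1,j}^L\big)_+ .$$

**Lemma 2.** *For every set $F$ of entries, $\mathbb E\prod_{j\in F}W_j\le\prod_{j\in F}C_LV_j^L$.*

*Proof.* Let $(k)_i=k(k-1)\cdots(k-i+1)$. Let $\varphi_i$ be the piecewise linear function on $[0,\infty)$ with $\varphi_i(k)=(k)_i$ at integers. It is nonnegative, nondecreasing and convex. For $0\le y\le M$, $r\ge0$ and $\Delta=M/L$, define

$$\Phi(y,M,r)=C_L\sum_{i=0}^{L-1}\binom Li\,\Delta^i\varphi_i\big((y/\Delta-1)_+\big)\,r^{L-i},$$

with $\Phi(0,M,r)=C_Lr^L$ also when $M=0$. Here $r$ will be the unspent budget. We need four properties.

*1. Rounding preserves $\Phi$ in expectation.* As a function of $y$, $\Phi$ is constant below $\Delta$ and linear between consecutive levels.

*2. Raising $M$ does not increase $\Phi$.* Round $u\ge0$ without bias to an adjacent integer $K$, and let $K'\sim\mathrm{Bin}(K,\theta)$. Jensen's inequality gives

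$$\varphi_i(\theta u)\le\mathbb E(K')_i=\theta^i\,\mathbb E(K)_i=\theta^i\varphi_i(u).$$

For $\Delta'\ge\Delta$, take $\theta=\Delta/\Delta'$ and use $(y/\Delta'-1)_+\le\theta(y/\Delta-1)_+$.

*3. Spending below the top does not increase $\Phi$.* Let $x=(k+1)\Delta$ be a level, and let $0\le a\le\min(r,M-x)$. Take $Z$ Poisson with mean $a/\Delta$. Jensen's inequality and Vandermonde's identity give

$$\Delta^i\varphi_i(k+a/\Delta)\le\Delta^i\,\mathbb E(k+Z)_i=\sum_{l\le i}\binom il\Delta^l(k)_l\,a^{i-l}.$$

Multiply by $\binom Li(r-a)^{L-i}$ and sum over $0\le i\le L$. The right side becomes $\sum_{l\le L}\binom Ll\Delta^l(k)_l\,r^{L-l}$, whose last term vanishes because $k\le L-1$. Therefore $\Phi(x+a,M,r-a)\le\Phi(x,M,r)$.

*4. Spending at the top pays for the charge.* We have

$$G(M,r):=M^L+\Phi(M,M,r)=\sum_{i=0}^L\binom Li c_iM^ir^{L-i},$$

where $c_i=C_L(L-1)_i/L^i$ for $i<L$ and $c_L=1$. The choice of $C_L$ gives $c_0\ge\dots\ge c_{L-1}=c_L$. Hence

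$$(\partial_M-\partial_r)G=L\sum_{i=0}^{L-1}\binom{L-1}i(c_{i+1}-c_i)M^ir^{L-1-i}\le0 .$$

So for $0\le a\le r$,

$$(M+a)^L-M^L+\Phi(M+a,M+a,r-a)\le\Phi(M,M,r).$$

Now let $Z_{t,j}$ be the charge of entry $j$ up to time $t$, plus $\Phi(x_{t,j},M_{t,j},V_j-\sum_{t'\le t}a_{t',j})$. We split step $t$ into four moves:

- Spend up to $\min(y_t,M_{t-1})$, using property 3.
- Spend any remainder at the top, using property 4.
- Raise the normalizer from $\max(y_t,M_{t-1})$ to $M_t$, using property 2.
- Round, using property 1.

This gives $\mathbb E[Z_{t,j}\mid\mathcal G_t]\le Z_{t-1,j}$. The $Z_{t,j}$ are nonnegative and independent given $\mathcal G_t$, so their product over $F$ is a supermartingale. Since $Z_{0,j}=C_LV_j^L$ and $Z_{T,j}\ge W_j$, the lemma follows. ∎

*Proof of Theorem 1.* If $j\in S$ attains $s_t(S)$, then $s_t(S)^L-s_{t-1}(S)^L\le y_{t,j}^L-M_{t-1,j}^L$. Summing over $t$ gives $s_T(S)^L\le\sum_{j\in S}W_j$. Apply Lemma 2 to single entries. The second claim follows from Jensen's inequality. ∎

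### A.2 Proof of Theorem 2

For $L=1$ we have $s_T=\|v\|_1$, so assume $L\ge2$.

**Lemma 3.** *Let $B\ge2$, and let the block have scale at least $\sigma>0$. Apply a fixed sparse stream with increments at most $\sigma/(4Ln)$ and totals $m$, where $\|m\|_L\ge100B^2\sigma$. Then the final scale is below $2\sigma$ with probability at most $4/B$.*

*Proof.* Take $\sigma=1$. By Lemma 1(c) we may assume that all $m_j\le B$. While the scale stays in $[1,2)$, a step with increment $a$ acts as follows.

- If the receiving entry is below the top, the scale is unchanged. The entry is promoted one level with probability $La/s_t\ge La/2$.
- If the receiving entry is at the top, it stays there and the scale rises by $a$.
- Any other entry is demoted one level with probability at most $L(s_t-s_{t-1})\le1/4$, and otherwise keeps its level.

We realize these trials with independent standard exponentials $E_{j,0},\dots,E_{j,L-1}$. A trial of probability $p$ has hazard $-\ln(1-p)$. Entry $j$ is first demoted when its total demotion hazard exceeds $E_{j,0}$. For $1\le i\le L-1$, its $i$-th promotion occurs when its promotion hazard since the previous promotion exceeds $E_{j,i}$. Later trials use fresh randomness. By memorylessness, this construction has the correct law.

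Let $J=\{j:m_j\ge1/n\}$, so that $\|m_J\|_L\ge100B^2-1$. Call $j\in J$ *lucky* if $E_{j,0}>2L$ and $E_{j,i}\le m_j/(8B)$ for all $i\ge1$. These events are independent, with probabilities at least $e^{-2L}(m_j/9B)^{L-1}$. Let $X$ be the sum of $m_j$ over lucky entries.

Suppose that the final scale is below 2. Then each total demotion hazard is at most $2L$, so no lucky entry is demoted. A lucky entry reaches the top after receiving at most

$$\sum_{i=1}^{L-1}\Big(\frac{2E_{j,i}}L+\frac1{4Ln}\Big)\le\frac{m_j}2,$$

and so it raises the scale by at least $m_j/2$. Different entries do this at different steps. Hence $X<2$.

On the other hand,

$$\mathbb EX\ge9B\Big(\frac{\|m_J\|_L}{9e^2B}\Big)^L\ge B^2,\qquad\operatorname{Var}X\le B\,\mathbb EX .$$

Chebyshev's inequality gives $\Pr(X<2)\le4B/\mathbb EX\le4/B$. ∎

*Proof of Theorem 2.* Let $\lambda=c_1\|v\|_L$ for a small absolute constant $c_1$. Put

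$$\sigma_k=2^{-k}\lambda,\qquad B_k=20k^2,\qquad k^*=\lceil\log_2(21n)\rceil .$$

With $c=c_1/168$, all increments are at most $\sigma_{k^*}/(4Ln)$.

Cut the stream into consecutive pieces. The first ends as soon as some entry has received $20\sigma_{k^*}$, so its totals have $\ell_L$ norm at most $21n\sigma_{k^*}\le\lambda$. Then, for $k=k^*,\dots,1$, piece $k$ ends as soon as the $\ell_L$ norm of its totals reaches $100B_k^2\sigma_k$. The norms of all pieces sum to at most

$$\lambda\Big(1+\sum_{k\ge1}(100B_k^2+1)2^{-k}\Big).$$

This is less than $\|v\|_L$ when $c_1$ is small. By the triangle inequality, every piece is completed before the stream ends.

By Lemma 1(c), the first piece brings the scale to at least $\sigma_{k^*}$ except with probability $1/10$. By Lemma 3, piece $k$ takes a scale of at least $\sigma_k$ to at least $\sigma_{k-1}$ except with probability $4/B_k$. So $s_T\ge\lambda$ except with probability $1/10+\pi^2/30<1/2$. ∎

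### A.3 Proof of Theorem 3

Write $\gamma_k=\tau_{k+1}-\tau_k$ and $\gamma_{\min}=\min_k\gamma_k$. Let the scale be $s$, and feed a single entry at the lowest level in steps of size $hs$, where $h<\gamma_{\min}$. The scale is constant until the entry reaches the top. After that, every increment is added to the scale.

Let $p_k$ be the probability that $\tau_k+h$ is rounded up, and let $\mu_k=-\ln(1-p_k)$. The waiting times at the levels are independent and geometric. So the climb uses mass $s\Theta_h$, where, for independent standard exponentials $E_k$,

$$\Theta_h=h\sum_{k<L}\big(\lfloor E_k/\mu_k\rfloor+1\big),\qquad X_h:=h\sum_{k<L}E_k/\mu_k\le\Theta_h\le X_h+Lh .$$

Scaling the $L-1$ integration variables by $\theta\in(0,1]$ shows that

$$\Pr(X_h\le\theta z)\ge\theta^{L-1}\Pr(X_h\le z). \tag{2}$$

The *sequential stream* gives entry 1 unit mass in one step. It then gives each other entry in turn unit mass, in steps of size $\varepsilon<\min(\gamma_{\min},1/(4L))$ with $1/\varepsilon$ an integer. Entries that have not yet been fed stay at the lowest level.

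*(i)* A stream with a single increment shows that $A_-,A_+\ge1$. Next, give entry 1 unit mass, and give entry 2 a total in $[2A_-,3A_-]$ in steps of size $h$. If entry 2 does not reach the top, then $s_T=1<\|v\|_\infty/A_-$. Hence $\Pr(X_h\le3A_-)\ge2/3$ for every $h<\gamma_{\min}$.

Now run the sequential stream. Call an entry other than the first *early* if the scale is at most $A_+$ when its turn begins. By Eq. 2, an early entry has $X_h\le1/(4A_+)$ with conditional probability at least

$$q=\tfrac23(12A_-A_+)^{-(L-1)}.$$

In that case its climb uses mass at most $1/2$, so it raises the scale by at least $1/2$. At most $2A_+$ early entries can do this. Thus the expected number of early entries is at most $2A_+/q$.

By hypothesis, all $n-1$ entries are early with probability at least $2/3$. So $n/3\le2A_+/q$, which gives $n\le(12A_-A_+)^L$.

*(ii)* Here $p_k=h/\gamma_k$. As $\varepsilon\to0$, the scales after each turn of the sequential stream converge in law to the chain

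$$\zeta_1=1,\qquad\zeta_{j+1}=\zeta_j+\Big(1-\zeta_j\sum_{k<L}\gamma_kE_{j,k}\Big)_+ .$$

All these scales are at most $n$, so their moments converge too.

Given $\zeta_j=s$, the variables $u_k=s\gamma_kE_{j,k}$ have joint density at least $e^{-1/(s\gamma_{\min})}/(s^{L-1}\prod_k\gamma_k)$ on the simplex $\sum_ku_k\le1$. The integral of $1-\sum_ku_k$ over this simplex is $1/L!$. Therefore

$$\mathbb E[\zeta_{j+1}^L-\zeta_j^L\mid\zeta_j]\ge L\zeta_j^{L-1}\,\mathbb E[\zeta_{j+1}-\zeta_j\mid\zeta_j]\ge\frac{e^{-1/(\zeta_j\gamma_{\min})}}{(L-1)!\prod_k\gamma_k}.$$

On any bounded range of $\zeta_j$, the probability of an increment of at least $1/2$ is bounded below. So $\zeta_j\to\infty$ almost surely, and the numerator tends to 1. Taking expectations and summing over $j$ proves the claim. ∎

### A.4 Proof of Theorem 4

Both lines through an entry $j$ have core value at least $V_j$. If $\kappa(S)=0$, then $V_S=0$ and $s_T(S)=0$. Otherwise, rescale so that $\kappa(S)=1$.

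*(i)* Let $K$ be the set of lines with core value above 1. It is a union of sets of minimum degree above 1, so $\deg_K>1$ on $K$.

For a nonempty set $U$ of lines disjoint from $K$, let $E(U)$ be the set of entries with one line in $U$ and the other in $U\cup K$. Some line of $U$ has $\deg_{U\cup K}\le1$, since otherwise $U\subseteq K$. Removing that line and repeating gives

$$\sum_{j\in E(U)}V_j^L\le|U| .$$

Also $V_j\le1$ on $E(U)$. For these entries define

$$O_j=\sum_t\big(y_{t,j}-\max(M_{t-1,j},3)\big)_+ .$$

Since $x_{t-1,j}\le M_{t-1,j}$, we have $O_j\le V_j\le1$. Moreover $O_j\le W_j/3^{L-1}\le W_j/C_L$. Hence $e^{O_j}\le1+2W_j/C_L$. Expanding the product and applying Lemma 2,

$$\mathbb E\exp\sum_{j\in E(U)}O_j\le\prod_{j\in E(U)}(1+2V_j^L)\le e^{2|U|}.$$

So $\sum_{j\in E(U)}O_j>\Lambda|U|$ has probability at most $(\delta/2N)^{|U|}$. By a union bound, with probability at least $1-\delta$ this happens for no $U$. We work on that event.

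For $z\ge3$, let $U_z$ be the set of lines outside $K$ whose final scale exceeds $z$. Whenever the scale of such a line rises to a value above $z$, that value is $y_{t,j}$ for one of its entries $j$. The other line of $j$ then also has scale above $z$, so $j\in E(U_z)$. The part of the rise above $z$ is at most the $t$-th term of $O_j$. Each term is used by at most two lines, so

$$\sum_{S'\in U_z}\big(s_T(S')-z\big)\le2\sum_{j\in E(U_z)}O_j\le2\Lambda|U_z| .$$

It follows that $|U_{z+4\Lambda}|\le|U_z|/2$. Thus $U_z$ is empty at $z=3+4\Lambda\log_2(2N)\le6\Lambda^2$. Since $S\notin K$, this proves (i).

*(ii)* Choose $H\ni S$ with $\deg_H\ge1$ on $H$, and put $\lambda=1/(32\Lambda^{2/L})$. We lift every line of $H$ to scale $\lambda$. We use only entries with both lines in $H$, and each of the two lines may spend half of an entry's budget.

A line having such an entry with $V_j\ge2\lambda$ is lifted at the start by one increment.

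For any other line, sort these budgets as $V_{(1)}\ge V_{(2)}\ge\cdots$. Since $\sum_{k\le N}1/k\le\Lambda$, some $k$ satisfies $kV_{(k)}^L\ge1/\Lambda$. Put $\nu=V_{(k)}<2\lambda$, and let

$$m=\lceil4\lambda/\nu\rceil\le6\lambda/\nu,\qquad p=(\nu/16\lambda)^{L-1}.$$

Then

$$\frac{pk}m\ge\frac1{(16\lambda)^L\Lambda}\ge2\Lambda .$$

From the $k$ largest entries, form $m$ disjoint batches of size $\lfloor k/m\rfloor$, and assign them the *heights* $0,\nu/4,\dots,(m-1)\nu/4$. A batch of height $z$ *succeeds* if its line has scale at least $z+\nu/4$ when the batch ends.

Process the batches of all lines in order of increasing height. If all earlier batches have succeeded, every line of $H$ has scale at least $z$ when a batch of height $z$ begins.

A batch of height 0 makes one increment of $\nu/2$ and always succeeds. In a batch of height $z>0$, each entry in turn receives $4L$ increments of $\nu/(8L)$.

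Suppose that the line is still below $z+\nu/4$ when an entry's turn begins. Its normalizer then lies in $[z,2\lambda]$, and $z\ge\nu/4$. While the entry is below the top, each increment leaves the scales unchanged and promotes it with probability at least $\nu/(16\lambda)$. So with probability at least $p$, it is at the top after its first $L-1$ increments. From then on it is stored exactly, and it finishes above $z+\nu/4$.

The batch therefore fails with conditional probability at most

$$e^{-p\lfloor k/m\rfloor}\le e^{1-2\Lambda}\le\delta/N^2 .$$

There are at most $N^2$ batches, because $m\le k\le N$ for each line. If all succeed, every line of $H$ has scale at least $\lambda$. ∎

### A.5 Proof of Theorem 5

Fix a coordinate. Put $\xi_t=\sqrt{y_t}-\sqrt{x_{t-1}}\ge0$ and $\Gamma=\sqrt{V+\mathbb E\Delta_T}$. Without rounding, the $\xi_t$ would telescope. The next lemma shows that they nearly do so in expectation, and it is here that the absence of a zero level is essential.

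**Lemma 4.** $\ \mathbb E\sum_t\xi_t\le\frac{25}{16}\Gamma$.

*Proof.* Let $q(y,\Delta)$ interpolate $\sqrt y$ linearly between the points $\Delta,2\Delta,\dots$, and equal $\sqrt\Delta$ for $y\le\Delta$. Extend it continuously by $q(y,0)=\sqrt y$. Then $\mathbb E[\sqrt{x_t}\mid\mathcal G_t]=q(y_t,\Delta_t)$ and $q(x_{t-1},\Delta_{t-1})=\sqrt{x_{t-1}}$.

On a cell $k\Delta<y<(k+1)\Delta$ with $k\ge1$, direct differentiation gives

$$\frac{\partial q}{\partial\sqrt y}\ge\frac{2\sqrt k}{\sqrt k+\sqrt{k+1}}\ge\frac45,\qquad\frac{\partial q}{\partial\sqrt\Delta}\ge-\frac{\sqrt{k+1}}{(\sqrt k+\sqrt{k+1})^2}\ge-\frac14 .$$

For $y<\Delta$ we have $\partial q/\partial\sqrt\Delta=1$. Move $y$ from $x_{t-1}\ge\Delta_{t-1}$ to $y_t$, and then move $\Delta$ from $\Delta_{t-1}$ to $\Delta_t$. This gives

$$\mathbb E[\sqrt{x_t}\mid\mathcal G_t]-\sqrt{x_{t-1}}\ge\tfrac45\xi_t-\tfrac14\big(\sqrt{\Delta_t}-\sqrt{\Delta_{t-1}}\big).$$

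Sum over $t$. By Lemma 1(b) and Jensen's inequality, both $\mathbb E\sqrt{x_T}$ and $\mathbb E\sqrt{\Delta_T}$ are at most $\Gamma$. ∎

*Proof of Theorem 5.* In the fixed coordinate, let $r_t=(w_t-w^*)^2\le D^2$. Clipping does not increase the distance to $w^*$, and $g_t^2/\sqrt{y_t}\le2\xi_t$. Hence

$$g_t(w_t-w^*)\le\frac{\sqrt{y_t}}{2D}(r_t-r_{t+1})+D\xi_t .$$

Summation by parts gives

$$\sum_t\sqrt{y_t}\,(r_t-r_{t+1})\le\sum_tr_t\xi_t+\sum_{t<T}r_{t+1}\big(\sqrt{x_t}-\sqrt{y_t}\big).$$

The weight $r_{t+1}$ is $\mathcal G_t$-measurable. By Lemma 1(b), concavity, and $y_t\ge\Delta_{t-1}$,

$$\mathbb E[\sqrt{x_t}\mid\mathcal G_t]-\sqrt{y_t}\le\big(\sqrt{\Delta_t}-\sqrt{y_t}\big)_+\le\sqrt{\Delta_t}-\sqrt{\Delta_{t-1}} .$$

Combining these bounds with Lemma 4,

$$\mathbb E\sum_tg_t(w_t-w^*)\le\frac{3D}2\,\mathbb E\sum_t\xi_t+\frac D2\,\mathbb E\sqrt{\Delta_T}\le3D\Gamma .$$

Sum over the coordinates and use the convexity of $f_t$. Finally, $L\,\mathbb E\Delta_{T,j}\le\min_{S\ni j}\mathbb E\,s_T(S)$, and Theorem 1 and Lemma 1(a) give the two stated bounds on $\mathbb E\,s_T(S)$. ∎
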